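\documentclass[12pt,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\pC}{\partial_{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wz}{\widehat{z}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[An Exact Fenchel--Young Lift for DC Programming]
{An Exact Fenchel--Young Lift for Real-Valued DC Programming with a Sharp Bound on the Number of Auxiliary Variables}
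\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize
\noindent{\bf Abstract.}
This paper concerns the minimization of $f-g+h$ over $\RR^n$, where $f$ and $g$ are real-valued convex functions and $h$ is smooth. Standard difference-of-convex (DC) algorithms return critical points, which need not be Clarke stationary. We prove that $f-g$ always has a DC lift with $n$ auxiliary variables such that, for every $h$, the critical points of the lifted program project exactly onto the Clarke stationary points of the original one. For $n\ge2$, the number $n$ is optimal among lifts that are level-bounded in the auxiliary variables, locally uniformly: for one piecewise linear function, every such lift with fewer variables has a spurious critical point for some linear $h$. In the same class of lifts, Clarke stationarity cannot in general be replaced by limiting or directional stationarity. When $f$ and $g$ are Lipschitz, the lift is a correction of the Fenchel--Young surrogate. If moreover the data are definable and $\nabla h$ is Lipschitz, then bounded runs of an inertial proximal DC algorithm on the lift converge to a Clarke stationary point, for suitable proximal parameters and arbitrary extrapolation parameters in $[0,1]$. One ingredient of the lift is NP-hard to evaluate in general, but it has a closed form for the nuclear-minus-Frobenius penalty and for the $k$-th eigenvalue.

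\noindent{\bf Keywords.}
Difference-of-convex programming; Fenchel--Young inequality; Clarke subdifferential; spurious critical point; Borsuk--Ulam theorem.

\noindent{\bf 2020 Mathematics Subject Classification.}
90C26, 49J52, 65K10.\par}

\section{Introduction}\label{Sec:Intro}

The subject of this paper is the generalized difference-of-convex (DC) program
\begin{equation}\label{eq:P}
\min_{x\in\RR^n}\ \Phi(x):=f(x)-g(x)+h(x),
\end{equation}
where $f,g:\RR^n\to\RR$ are convex and $h$ is continuously differentiable. Typically $\varphi:=f-g$ is a fixed nonsmooth term, such as a low-rank penalty, while $h$ carries the data and changes from one instance to the next.

The DC algorithm \cite{PL97} and its proximal and extrapolated versions \cite{LPT19,WCP18} linearize $g$ with a subgradient. They seek a \emph{critical point}, that is, a solution of
\begin{equation}\label{eq:crit}
0\in\partial f(x)-\partial g(x)+\nabla h(x).
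\end{equation}
To avoid choosing a subgradient, Banert and Bo\c{t} \cite{BB19} take a proximal step on the conjugate $g^*$. Pan, He, Ling and Zhou combine such a step with inertia and a Bregman distance in the method iBPDCA \cite{PZHL24}. Both methods rest on the Fenchel--Young surrogate
\begin{equation}\label{eq:FY}
\Theta_0(x,\xi):=f(x)+g^*(\xi)-\ip{\xi}{x},\qquad \min_{\xi}\Theta_0(x,\xi)=\varphi(x),
\end{equation}
which also underlies Toland duality \cite{Tol78}. However, the weakness that makes the choice of a subgradient matter is still present. The stationary points of $\Theta_0+h$ project onto all solutions of \eqref{eq:crit}, and this set depends on the decomposition. It can be strictly larger than the set of \emph{Clarke stationary points},
\begin{equation}\label{eq:clarke}
0\in\pC\varphi(x)+\nabla h(x).
\end{equation}
We call a critical point \emph{spurious} if it violates \eqref{eq:clarke}. The choice of a good formulation is a central issue in DC programming \cite{LP24}, but a better decomposition does not cure this defect. In Example \ref{ex:plane}, one spurious point is critical for every decomposition of $\varphi$, and it always lifts to a local minimizer of $\Theta_0+h$.

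The known remedies keep the formulation and add a mechanism to the algorithm. Pang, Razaviyayn and Alvarado \cite{PRA17} examine all nearly active pieces of $g$, and Joki et al.\ \cite{JBKMT18} add an escape procedure to a bundle method. Recent methods reach directional stationarity, which is stronger than \eqref{eq:clarke}, through perturbations, random exploration or other modifications of the DC step \cite{FY26,GH26,LHP26}. Less is known about formulations. The smooth envelopes of \cite{SS23,THP20} retain all critical points. Tian and So \cite{TS25} characterize the pairs of convex piecewise affine functions for which $\partial f-\partial g=\pC\varphi$. Levin, Kileel and Boumal \cite{LKB25} study when a given smooth parametrization of a constraint set preserves stationarity. It is therefore natural to ask whether every DC function has \emph{some} DC formulation without spurious critical points, and how large that formulation must be.

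In this paper, we answer both questions. A \emph{lift} of $\varphi$ is a representation
\[
\varphi(x)=\min_{y\in\RR^m}\{F(x,y)-G(x,y)\}
\]
with convex $F$ and $G$, which is level-bounded in $y$ locally uniformly in $x$ (Definition \ref{def:lift}). It is built from $\varphi$ alone and has to serve all data terms $h$. Our results are as follows.
\begin{itemize}
\item[(a)] Every real-valued DC function on $\RR^n$ has a lift with $m=n$ and $G\in C^2$ such that, for every $h$, the critical points of the lifted program project exactly onto the solutions of \eqref{eq:clarke} (Theorem \ref{thm:general}). When $f$ and $g$ are Lipschitz, one can use the variables $(x,\xi)$ of \eqref{eq:FY}, a quadratic $G$, and a surrogate lying between $\varphi$ and $\Theta_0$ (Theorem \ref{thm:lift}).
\item[(b)] For each $n\ge2$, there is a piecewise linear $\varphi$ such that every lift with $m<n$, even with nonsmooth $G$, has a spurious critical point for some linear $h$ (Theorem \ref{thm:lower}). So the worst case needs exactly $n$ auxiliary variables.
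\item[(c)] No lift of $-\|x\|$, of any dimension, certifies limiting or directional stationarity for all linear $h$ (Theorem \ref{thm:notion}).
\item[(d)] Suppose that $f$, $g$ and $\nabla h$ are Lipschitz and that the data are definable. With the Euclidean kernel and suitable proximal parameters, every bounded run of iBPDCA on the lift has finite length and yields a Clarke stationary point. The extrapolation parameters may be arbitrary in $[0,1]$ (Theorem \ref{thm:conv}).
\end{itemize}
To our knowledge, (a)--(c) have not been obtained before. They are statements about formulations and give no bound on running time. Our general construction contains a function that is NP-hard to evaluate (Remark \ref{rem:hard}), although this function has a closed form in the applications below.

The paper is arranged as follows. Section \ref{Sec:Pre} defines lifts and collects the tools we need. Section \ref{Sec:Alg} constructs the exact lift and analyzes the algorithm. Section \ref{Sec:Low} proves the lower bounds. Section \ref{Sec:App} treats matrix completion and eigenvalue optimization, and Section \ref{Sec:Con} concludes.

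\section{Preliminaries}\label{Sec:Pre}

We write $\|\cdot\|$ for the Euclidean norm, $\BB$ for its closed unit ball, $\partial$ for the subdifferential of convex analysis, and $\varphi'(x;w)$ for the directional derivative. Standard convex analysis is used as in \cite{RW98}. In particular, if $H$ is convex and $F(z)=\min_wH(z,w)$ with the minimum attained, then
\begin{equation}\label{eq:partial}
v\in\partial F(z)\iff (v,0)\in\partial H(z,w)\ \text{ for some } w.
\end{equation}

For a locally Lipschitz $\varphi$, the Clarke subdifferential $\pC\varphi(x)$ is the convex hull of the limits of $\nabla\varphi(x^j)$ as $x^j\to x$. The points $x^j$ may be required to avoid any given null set. This map has a closed graph and nonempty compact convex values. For $\varphi=f-g$ and $\vartheta\in C^1$, we have \cite[Chapter 2]{Cla83}
\begin{gather}
\pC\varphi(x)\subset\partial f(x)-\partial g(x),\qquad
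\varphi'(x;w)\le\max_{p\in\pC\varphi(x)}\ip{p}{w},\label{eq:clarkefacts}\\
\pC(\vartheta\varphi)(x)=\vartheta(x)\,\pC\varphi(x)+\varphi(x)\nabla\vartheta(x).\label{eq:product}
\end{gather}
By Lebourg's mean value theorem, $\varphi(x)-\varphi(x-w)=\ip{p}{w}$ for some $p\in\pC\varphi(u)$ with $u$ between $x-w$ and $x$.

\begin{definition}[lift]\label{def:lift}
Let $\varphi:\RR^n\to\RR$ be locally Lipschitz. Let $F:\RR^n\times\RR^m\to(-\infty,\infty]$ be proper, closed and convex, let $G:\RR^n\times\RR^m\to\RR$ be convex, and put $\Theta=F-G$. The pair $(F,G)$ is a \emph{lift of $\varphi$ with $m$ auxiliary variables} if
\begin{itemize}
\item[(L1)] $\inf_y\Theta(x,y)=\varphi(x)$ for all $x$;
\item[(L2)] the set $\{(x,y):\|x\|\le R,\ \Theta(x,y)\le R\}$ is bounded for every $R>0$.
\end{itemize}
We call $(x,y,p)$ a \emph{critical triple} if $(p,0)\in\partial F(x,y)-\partial G(x,y)$, and we set
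\[
D(x):=\{p:\ (x,y,p)\text{ is a critical triple for some }y\}.
\]
The lift is \emph{faithful} if $D(x)\subset\pC\varphi(x)$ for all $x$. It is \emph{exact} if $D(x)=\pC\varphi(x)$ for all $x$ and $\Theta(x,y)=\varphi(x)$ for every critical triple.
\end{definition}

A lift turns \eqref{eq:P} into the generalized DC program
\begin{equation}\label{eq:LP}
\min_{x,y}\ F(x,y)-G(x,y)+h(x).
\end{equation}
The point $(x,y)$ is critical for \eqref{eq:LP} if and only if $(x,y,-\nabla h(x))$ is a critical triple. Hence a faithful lift has no spurious critical point for any $h$, whereas a lift that is not faithful has one for some linear $h$. Ordinary DC decompositions are the lifts with $m=0$. The surrogate \eqref{eq:FY} is a lift with $m=n$, $G=\frac12\|(x,\xi)\|^2$ and $D=\partial f-\partial g$.

The following example is in the spirit of the theory of minimal pairs of planar convex sets \cite{Sch92}.

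\begin{example}\label{ex:plane}
Let $\varphi(x)=\max\{x_2-|x_1|,0\}$ and $h(x)=\frac12\|x-p\|^2$ with $p=(1,\frac12)$. Since $\pC\varphi(0)=\{q:|q_1|\le q_2\le1\}$, the origin is not Clarke stationary.

Take any decomposition $\varphi=f-g$. Near $(0,t)$ with $t>0$ we have $g=f+|x_1|-x_2$, so $\partial g(0,t)$ contains a horizontal segment of length $2$. Letting $t\downarrow0$, we find $b$ with $b\pm(1,0)\in\partial g(0)$. Therefore
\[
f(x)=g(x)+\varphi(x)\ge f(0)+\ip{b}{x}+\max\{|x_1|,x_2\}.
\]
For $\bar\xi:=b-(1,0)\in\partial g(0)$, the point $\bar\xi+p=b+(0,\frac12)$ is thus interior to $\partial f(0)$. In particular, the origin is critical. Moreover, for $\xi$ near $\bar\xi$, the origin minimizes the convex function $\Theta_0(\cdot,\xi)+h$, and $\Theta_0(0,\xi)\ge\varphi(0)=\Theta_0(0,\bar\xi)$. So $(0,\bar\xi)$ is a local minimizer of $\Theta_0+h$.
\end{example}

Any lift can be smoothed in its auxiliary variables. We use a partial version of the difference of Moreau envelopes from \cite{SS23,THP20}. Put
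\[
F_1(x,s):=\min_y\big\{F(x,y)+\tfrac12\|y-s\|^2\big\},\qquad
G_1(x,s):=\min_y\big\{G(x,y)+\tfrac12\|y-s\|^2\big\},
\]
and
\[
\Theta_1:=F_1-G_1,\quad A:=\partial_xF_1,\quad B:=\partial_xG_1,\quad P:=A-B,\quad V:=\nabla_s\Theta_1 .
\]

\begin{lemma}\label{lem:env}
Every lift of $\varphi$ has the following properties.
\begin{itemize}
\item[\rm(i)] $F_1$ and $G_1$ are finite and convex, and $\partial F_1-\partial G_1=P\times\{V\}$. The maps $A,B,P$ are locally bounded, with closed graphs and nonempty compact convex values. The map $V$ is continuous, and it is $2$-Lipschitz in $s$.
\item[\rm(ii)] $\Theta_1(x,s)\ge\varphi(x)+\frac12\|V(x,s)\|^2$ and $\min_s\Theta_1(x,s)=\varphi(x)$. The set $\{(x,s):\|x\|\le R,\ \Theta_1(x,s)\le R\}$ is compact for every $R$.
\item[\rm(iii)] $D(x)=\bigcup\{P(x,s):V(x,s)=0\}$. If the lift is exact, then $V(x,s)=0$ implies $\Theta_1(x,s)=\varphi(x)$.
\end{itemize}
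In particular,
\begin{equation}\label{eq:touch}
\Theta_1(x,s)=\varphi(x)\quad\Longrightarrow\quad P(x,s)\subset D(x).
\end{equation}
\end{lemma}

\begin{proof}
(i) By (L1), $F(x,\cdot)$ is proper for every $x$. So $F_1$ is finite and convex, its defining minimum is attained at the proximal point $y_F=y_F(x,s)$, and $\nabla_sF_1=s-y_F$. The same holds for $G_1$ with a point $y_G$, whence $V=y_G-y_F$. The subdifferential of a finite convex function is locally bounded, has a closed graph, and projects onto the partial subdifferentials. Together with the nonexpansiveness of proximal maps, this proves (i).

(ii) Strong convexity gives $G(x,y_F)+\frac12\|y_F-s\|^2\ge G_1(x,s)+\frac12\|y_F-y_G\|^2$. Hence
\[
\Theta_1(x,s)\ge\Theta(x,y_F)+\tfrac12\|V(x,s)\|^2\ge\varphi(x)+\tfrac12\|V(x,s)\|^2 .
\]
On the set in (ii), $V$ is therefore bounded, and $y_F$ is bounded by (L2). Then $y_G$ is bounded, and so is $s\in y_G+\partial_yG(x,y_G)$. The set is closed because $\Theta_1$ is continuous.

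Next, let $y$ minimize $\Theta(x,\cdot)$; such a point exists by (L2) and lower semicontinuity. For $s\in y+\partial_yG(x,y)$ we have $y_G=y$, and thus $\Theta_1(x,s)\le\Theta(x,y)=\varphi(x)$.

(iii) By \eqref{eq:partial}, $(a,\eta)\in\partial F_1(x,s)$ if and only if $(a,\eta)\in\partial F(x,s-\eta)$, and in that case $s-\eta=y_F$. The same is true for $G$. If $V(x,s)=0$, then $y:=y_F=y_G$ satisfies $\Theta_1(x,s)=\Theta(x,y)$, and $(x,y,p)$ is a critical triple for each $p\in P(x,s)$. Conversely, if $(a,\eta)\in\partial F(x,y)$ and $(b,\eta)\in\partial G(x,y)$, then $s=y+\eta$ satisfies $V(x,s)=0$ and $a-b\in P(x,s)$.
\end{proof}

Finally, we recall a convergence principle. Throughout, \emph{definable} means definable in one fixed o-minimal expansion of the real field, for example semialgebraic. Proper lower semicontinuous definable functions have the Kurdyka--{\L}ojasiewicz property \cite{BDLS07}, so \cite[Theorem 2.9]{ABS13} gives the next statement. Here $\partial_L$ is the limiting subdifferential.

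\begin{theorem}[\cite{ABS13}]\label{thm:ABS}
Let $E$ be proper, lower semicontinuous and definable, and let $a,b>0$. Suppose that a sequence $\{\omega^k\}\subset\dom E$ satisfies
\[
E(\omega^{k+1})+a\|\omega^{k+1}-\omega^k\|^2\le E(\omega^k),
\]
and that $\partial_LE(\omega^{k+1})$ contains a vector of norm at most $b\|\omega^{k+1}-\omega^k\|$ for each $k$. If $(\omega^k,E(\omega^k))\to(\omega^\star,E(\omega^\star))$ along a subsequence, then $\sum_k\|\omega^{k+1}-\omega^k\|<\infty$, $\omega^k\to\omega^\star$ and $0\in\partial_LE(\omega^\star)$.
\end{theorem}

\section{Exact lift, algorithm and convergence analysis}\label{Sec:Alg}

We first construct an exact lift for Lipschitz components and then remove the Lipschitz assumption. Afterwards we apply an inertial DC algorithm to the lifted program.

\subsection{The corrected Fenchel--Young surrogate}

For the applications, it is useful to allow an outer estimate $\Gamma$ of the Clarke subdifferential.

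\begin{assumption}\label{ass:1}
The functions $f,g:\RR^n\to\RR$ are convex and Lipschitz, and $L>0$ is a Lipschitz constant of $g$.
\end{assumption}

\begin{assumption}\label{ass:2}
The map $\Gamma:\RR^n\rightrightarrows\RR^n$ has a closed graph, convex values and a bounded range, and $\pC\varphi(x)\subset\Gamma(x)$ for all $x$.
\end{assumption}

Under Assumption \ref{ass:1}, the choice $\Gamma=\pC\varphi$ is always admissible. Define
\begin{equation}\label{eq:M}
M(x,w):=\max_{u\in\RR^n,\ p\in\Gamma(u)}\big\{\ip{p}{w}-\|x-u\|^2\big\},\qquad
T(w):=\frac{w}{\sqrt{1+\|w\|^2}} .
\end{equation}
Penalizing a subgradient by the squared distance to its base point is the downshift device of nonconvex bundle methods \cite{Mif82,Nol10}. With $c:=1+2L$, our surrogate is
\begin{equation}\label{eq:Theta}
\begin{aligned}
H(x,\xi,w)&:=f(x-w)+g^*(\xi)-\ip{\xi}{x-T(w)}+M(x,w)+c\|w\|^2,\\
\Theta(x,\xi)&:=\inf_{w\in\RR^n}H(x,\xi,w).
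\end{aligned}
\end{equation}
Taking $w=0$ gives back \eqref{eq:FY}. The two corrections have different roles. The term $M$ forces $p\in\Gamma(x)$ at a critical triple with $w=0$. The map $T$ excludes $w\neq0$: it places the argument of $g$ strictly ahead of the argument of $f$ in the direction $w$, although $T(w)$ agrees with $w$ to first order.

\begin{lemma}\label{lem:M}
Under Assumptions \ref{ass:1} and \ref{ass:2}, the following statements hold.
\begin{itemize}
\item[\rm(i)] The function $N(x,w):=M(x,w)+\|x\|^2$ is finite and convex. Moreover, $M(x,0)=0$ and $\partial N(x,0)=\{2x\}\times\Gamma(x)$.
\item[\rm(ii)] Both $\varphi'(x-w;w)$ and $\varphi(x)-\varphi(x-w)$ are at most $M(x,w)+\|w\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The maximum in \eqref{eq:M} is attained, since $\Gamma$ has a closed graph and a bounded range. Clearly $M(x,0)=0$. The function $N$ is the maximum of the affine functions $(x,w)\mapsto\ip{p}{w}+2\ip{x}{u}-\|u\|^2$. Those with $u=x$ are active at $(x,0)$, so $\{2x\}\times\Gamma(x)\subset\partial N(x,0)$.

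Conversely, let $(v,q)\in\partial N(x,0)$. Since $N(\cdot,0)=\|\cdot\|^2$, we have $v=2x$. Fix $w$, and let $(u_t,p_t)$ attain $M(x,tw)$ for $t>0$. Then
\[
t\ip{q}{w}\le M(x,tw)=t\ip{p_t}{w}-\|x-u_t\|^2 .
\]
Hence $u_t\to x$ as $t\downarrow0$, and the closed graph gives $\ip{q}{w}\le\max_{p\in\Gamma(x)}\ip{p}{w}$. As $w$ is arbitrary and $\Gamma(x)$ is compact and convex, $q\in\Gamma(x)$.

(ii) By \eqref{eq:clarkefacts} and Lebourg's theorem, each of the two quantities is at most $\ip{p}{w}$ for some $p\in\Gamma(u)$ with $\|x-u\|\le\|w\|$.
\end{proof}

We next record some properties of $T$. Put $\chi=\chi(w):=(1+\|w\|^2)^{-1/2}$, so that $T(w)=\chi w$. Differentiation gives
\[
T'(w)=\chi I-\chi^3ww^\top,\qquad
T''(w)[d,d]=\big(3\chi^5\ip{w}{d}^2-\chi^3\|d\|^2\big)w-2\chi^3\ip{w}{d}\,d .
\]
Since $\chi\le1$, $\chi\|w\|\le1$ and $\chi^2\|w\|\le\frac12$, it follows that
\begin{equation}\label{eq:T1}
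T'(0)=I,\qquad \|T'(w)\|\le1,\qquad T'(w)w=\chi^3w,\qquad \|T''(w)[d,d]\|\le3\|d\|^2 .
\end{equation}
From $1-\chi\le1-\chi^2=\chi^2\|w\|^2$ we also obtain
\begin{equation}\label{eq:T2}
1-\chi\le\tfrac12\|w\|,\qquad 1-\chi^3\le3(1-\chi)\le\tfrac32\|w\|.
\end{equation}

\begin{lemma}\label{lem:H}
Under Assumptions \ref{ass:1} and \ref{ass:2}, the function $\widetilde H:=H+\frac32\|(x,\xi)\|^2$ is proper, closed and convex, and
\begin{equation}\label{eq:Hlow}
H(x,\xi,w)\ge\varphi(x)+\tfrac32L\|w\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write
\begin{equation}\label{eq:split}
\widetilde H(x,\xi,w)=f(x-w)+g^*(\xi)+N(x,w)+Q(x,\xi,w),
\end{equation}
where
\[
Q(x,\xi,w):=\tfrac12\|x\|^2+\tfrac32\|\xi\|^2-\ip{\xi}{x}+\ip{\xi}{T(w)}+c\|w\|^2 .
\]
The first three terms of \eqref{eq:split} are closed and convex, and $\dom g^*\subset L\BB$. Let $\|\xi\|\le L$. The second derivative of $Q$ in a direction $(\dot x,\dot\xi,\dot w)$ is
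\[
\|\dot x-\dot\xi\|^2+2\|\dot\xi\|^2+2\ip{\dot\xi}{T'(w)\dot w}+\ip{\xi}{T''(w)[\dot w,\dot w]}+2c\|\dot w\|^2 .
\]
By \eqref{eq:T1}, this is at least $\|\dot\xi\|^2+(2c-1-3L)\|\dot w\|^2\ge0$. Thus $Q$ is convex on $\RR^n\times L\BB\times\RR^n$, and the first assertion follows.

The Fenchel--Young inequality and \eqref{eq:T2} give
\[
g^*(\xi)-\ip{\xi}{x-T(w)}\ge-g(x-\chi w)\ge-g(x-w)-\tfrac12L\|w\|^2 .
\]
So $H(x,\xi,w)\ge\varphi(x-w)+M(x,w)+(1+\frac32L)\|w\|^2$, and Lemma \ref{lem:M}(ii) yields \eqref{eq:Hlow}.
\end{proof}

We can now determine all critical triples.

\begin{theorem}\label{thm:lift}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $\rho\ge3$. With $\Theta$ as in \eqref{eq:Theta}, put $G:=\frac\rho2\|(x,\xi)\|^2$ and $F:=\Theta+G$.
\begin{itemize}
\item[\rm(i)] The pair $(F,G)$ is a lift of $\varphi$ with $n$ auxiliary variables, and $\varphi(x)\le\Theta(x,\xi)\le\Theta_0(x,\xi)$.
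\item[\rm(ii)] The triple $(x,\xi,p)$ is critical if and only if
\[
\xi\in\partial g(x),\qquad p+\xi\in\partial f(x),\qquad p\in\Gamma(x).
\]
\item[\rm(iii)] The lift is exact whenever
\begin{equation}\label{eq:exact}
\Gamma(x)\cap\big(\partial f(x)-\partial g(x)\big)=\pC\varphi(x)\quad\text{for all }x.
\end{equation}
This holds in particular for $\Gamma=\pC\varphi$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:Hlow}, $H$ is level-bounded in $w$ locally uniformly in $(x,\xi)$. So the infimum in \eqref{eq:Theta} is attained and $\Theta$ is lower semicontinuous \cite[Theorem 1.17]{RW98}. By Lemma \ref{lem:H}, $F$ is proper, closed and convex. The bounds on $\Theta$ follow from \eqref{eq:Hlow} and from the choice $w=0$, and they imply (L1). Condition (L2) holds because $\dom F=\RR^n\times\dom g^*\subset\RR^n\times L\BB$.

(ii) By \eqref{eq:partial}, the triple is critical if and only if $(p+3x,3\xi,0)\in\partial\widetilde H(x,\xi,w)$ for some $w$. In \eqref{eq:split}, the functions $f$ and $N$ are finite and $Q$ is smooth, so the sum rule applies. The inclusion therefore says that there exist $a\in\partial f(x-w)$ and $(v,q)\in\partial N(x,w)$ with
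\begin{equation}\label{eq:KKT}
p=a-\xi+v-2x,\qquad \xi\in\partial g(x-\chi w),\qquad q+2cw=a-T'(w)\xi .
\end{equation}

We claim that \eqref{eq:KKT} forces $w=0$. Suppose that $w\ne0$, and put $u=x-w$. Then $x-\chi w=u+(1-\chi)w$ with $1-\chi>0$. The monotonicity of $\partial g$ gives $\ip{\xi}{w}\ge\ip{b}{w}$ for \emph{every} $b\in\partial g(u)$, that is, $\ip{\xi}{w}\ge g'(u;w)$. Also $\ip{a}{w}\le f'(u;w)$. Hence, by Lemma \ref{lem:M}(ii),
\begin{equation}\label{eq:key}
\ip{a-\xi}{w}\le\varphi'(u;w)\le M(x,w)+\|w\|^2 .
\end{equation}
On the other hand, the convexity of $N$ gives $\ip{q}{w}\ge N(x,w)-N(x,0)=M(x,w)$. Take the inner product of the last equation of \eqref{eq:KKT} with $w$. Using \eqref{eq:T1}, \eqref{eq:T2} and \eqref{eq:key}, we find
\[
M(x,w)+2c\|w\|^2\le\ip{a-\xi}{w}+(1-\chi^3)\ip{\xi}{w}\le M(x,w)+\big(1+\tfrac32L\big)\|w\|^2 .
\]
This contradicts $2c=2+4L$ and proves the claim.

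For $w=0$, Lemma \ref{lem:M}(i) shows that $v=2x$ and that $q$ ranges over $\Gamma(x)$. So \eqref{eq:KKT} reduces to $\xi\in\partial g(x)$ and $p=a-\xi=q\in\Gamma(x)$ with $a\in\partial f(x)$.

(iii) By (ii), $D=\Gamma\cap(\partial f-\partial g)$. At a critical triple we have $\xi\in\partial g(x)$, so $\Theta_0(x,\xi)=\varphi(x)$, and (i) gives $\Theta(x,\xi)=\varphi(x)$. The last assertion follows from \eqref{eq:clarkefacts}.
\end{proof}

A smooth weight removes the Lipschitz assumption.

\begin{theorem}\label{thm:general}
Let $f,g:\RR^n\to\RR$ be arbitrary convex functions. Then $\varphi=f-g$ has an exact lift with $n$ auxiliary variables whose second component is of class $C^2$.
\end{theorem}

\begin{proof}
Let $\{\pi_i\}$ be a locally finite smooth partition of unity on $\RR^n$ with compact supports. By Hartman's theorem \cite{Har59}, each product $\pi_i\varphi$ is a difference $f_i-g_i$ of finite convex functions.

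We may take $f_i$ and $g_i$ to be Lipschitz. Indeed, choose an open ball containing the support of $\pi_i$. Replace $g_i$ by its infimal convolution with a large multiple of the norm, which is convex and Lipschitz and agrees with $g_i$ on that ball. The new function $f_i:=\pi_i\varphi+g_i$ is convex on the ball and equals $g_i$ off the support of $\pi_i$. It is therefore locally convex, hence convex, and it is Lipschitz.

Choose $\varepsilon_i>0$ so small that
\[
\sum_i\varepsilon_i\big(|f_i(0)|+|g_i(0)|+\mathrm{Lip}(f_i)+\mathrm{Lip}(g_i)\big)<\infty .
\]
Then $\vartheta:=\sum_i\varepsilon_i\pi_i$ is smooth and positive, and $\vartheta\varphi$ is a difference of Lipschitz convex functions. Theorem \ref{thm:lift} gives an exact lift of $\vartheta\varphi$. Let $\Theta_1=F_1-G_1$, $P$ and $V$ belong to this lift as in Lemma \ref{lem:env}. Here $G_1$ is quadratic, so $\pC\Theta_1=P\times\{V\}$.

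Put $\Psi(x,s):=\Theta_1(x,s)/\vartheta(x)$. On any ball, $F_1$ is a supremum of affine functions with bounded coefficients. So on that ball $\Psi$ is a supremum of smooth functions with uniformly bounded Hessians, and it becomes convex after adding a multiple of $\|\cdot\|^2$. Let $\overline G:=\kappa(\|\cdot\|^2)$, where $\kappa$ is a convex increasing $C^2$ function. Since $\nabla^2\overline G\succeq2\kappa'(\|\cdot\|^2)I$, we can choose $\kappa$ so that $\overline F:=\Psi+\overline G$ is convex on $\RR^{2n}$. By Lemma \ref{lem:env}(ii), $(\overline F,\overline G)$ is a lift of $\varphi$.

A triple $(x,s,p)$ is critical for this lift if and only if $(p,0)\in\pC\Psi(x,s)$. By \eqref{eq:product}, this means that
\[
V(x,s)=0\quad\text{and}\quad\vartheta(x)p+\Psi(x,s)\nabla\vartheta(x)\in P(x,s).
\]
By Lemma \ref{lem:env}(iii), the first condition implies $\Psi(x,s)=\varphi(x)$. By the same lemma, the union of the sets $P(x,s)$ over such $s$ is $\pC(\vartheta\varphi)(x)=\vartheta(x)\pC\varphi(x)+\varphi(x)\nabla\vartheta(x)$. Hence the lift is exact.
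\end{proof}

\begin{remark}\label{rem:hard}
If $\Gamma$ is a constant set $K$, then $M(x,\cdot)$ is simply the support function of $K$. In general, however, $M$ is hard to evaluate. Take
\[
\varphi(x)=\max\{\|Cx\|_1,\,t\|x\|_\infty\}-t\|x\|_\infty,\qquad\Gamma=\pC\varphi,
\]
with a matrix $C$ and $t>0$. By homogeneity, $M(0,\cdot)$ is the support function of $\pC\varphi(0)$. It vanishes at all signed coordinate vectors if and only if $\varphi\equiv0$, that is, if and only if $\|C\|_{\infty\to1}\le t$. Computing this norm is NP-hard \cite{Roh00}.
\end{remark}

\subsection{Algorithm: iBPDCA on the lift}

Let $(F,G)$ be as in Theorem \ref{thm:lift}. Write $z=(x,\xi)$ and regard $h$ as a function of $z$.

\begin{assumption}\label{ass:3}
The gradient $\nabla h$ is $L_h$-Lipschitz with $L_h>0$, and $f,g,h,\Gamma$ are definable.
\end{assumption}

If $f$ and $g$ are definable, then so is $\pC\varphi$. We apply the scheme of \cite{PZHL24} to \eqref{eq:LP}, with the Euclidean kernel and with $h$ linearized:
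\begin{align}
\wz^k&=z^k+\alp_k(z^k-z^{k-1}),\label{eq:alg1}\\
\zeta^{k+1}&=\arg\min_\zeta\Big\{G^*(\zeta)-\ip{\wz^k}{\zeta}+\tfrac\beta2\|\zeta-\zeta^k\|^2\Big\}
=\frac{\rho(\wz^k+\beta\zeta^k)}{1+\rho\beta},\label{eq:alg2}\\
z^{k+1}&=\arg\min_z\Big\{F(z)-\ip{z}{\zeta^{k+1}-\nabla h(\wz^k)}+\tfrac\tau2\|z-\wz^k\|^2\Big\}.\label{eq:alg3}
\end{align}
By Lemma \ref{lem:H}, the last step is a convex program in $(x,\xi,w)$.

\begin{algorithm}
\caption{iBPDCA on the lift of Theorem \ref{thm:lift}.}\label{alg:1}
\begin{algorithmic}
\STATE Take $\beta>0$, $\tau\ge L_h$, $\rho>3+L_h+1/\beta$ and any $\{\alpha_k\}\subset[0,1]$.
\STATE Take $z^0\in\RR^n\times\dom g^*$, and put $z^{-1}=z^0$ and $\zeta^0=\rho z^0$.
\FOR{$k=0,1,2,\ldots$}
\STATE Obtain $\wz^k$, $\zeta^{k+1}$ and $z^{k+1}=(x^{k+1},\xi^{k+1})$ from \eqref{eq:alg1}--\eqref{eq:alg3}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

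We do not invoke the convergence theorem of \cite{PZHL24}. The proof of its Lemma 3.2 replaces $\|x^{k+1}-\widehat x^k\|^2$ by an upper bound, although this term has a negative coefficient for the prescribed parameters. Instead, we let strong convexity pay for the inertia, an idea also used in \cite{dOT19}. Note that $F$ is strongly convex with modulus $\mu:=\rho-3$. Set
\[
\gamma:=\tfrac14\big(\mu-L_h-1/\beta\big)>0,\qquad
\delta:=\tfrac12(\tau+\mu)-\gamma=\tfrac12(\tau+L_h+1/\beta)+\gamma,
\]
and define
\begin{equation}\label{eq:Lambda}
\Lambda(z,\zeta):=F(z)+G^*(\zeta)-\ip{z}{\zeta}+h(z)=\Theta(z)+h(z)+\tfrac1{2\rho}\|\zeta-\rho z\|^2 .
\end{equation}
The merit function is $E(z,\zeta,z'):=\Lambda(z,\zeta)+\delta\|z-z'\|^2$, and we write $\omega^k:=(z^k,\zeta^k,z^{k-1})$.

\begin{lemma}\label{lem:descent}
Under Assumptions \ref{ass:1}--\ref{ass:3}, Algorithm \ref{alg:1} satisfies
\[
E(\omega^{k+1})+\min\{\gamma,\beta/2\}\,\|\omega^{k+1}-\omega^k\|^2\le E(\omega^k).
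\]
Moreover, $\partial_LE(\omega^{k+1})$ contains a vector of norm at most $b\|\omega^{k+1}-\omega^k\|$, with $b$ independent of $k$.
\end{lemma}

\begin{proof}
Let $v^k=z^k-z^{k-1}$ and $d^{k+1}=\zeta^{k+1}-\zeta^k$. By \eqref{eq:alg2}, $\nabla G^*(\zeta^{k+1})=\wz^k-\beta d^{k+1}$. The convexity of $G^*$ then gives
\[
\Lambda(z^k,\zeta^{k+1})-\Lambda(z^k,\zeta^k)\le\alpha_k\ip{v^k}{d^{k+1}}-\beta\|d^{k+1}\|^2
\le\tfrac1{2\beta}\|v^k\|^2-\tfrac\beta2\|d^{k+1}\|^2 .
\]
By \eqref{eq:alg3}, the vector $e^{k+1}:=\zeta^{k+1}-\nabla h(\wz^k)-\tau(z^{k+1}-\wz^k)$ lies in $\partial F(z^{k+1})$. Strong convexity and the descent lemma give
\begin{align*}
F(z^{k+1})-F(z^k)&\le\ip{e^{k+1}}{v^{k+1}}-\tfrac\mu2\|v^{k+1}\|^2,\\
h(z^{k+1})-h(z^k)&\le\ip{\nabla h(\wz^k)}{v^{k+1}}+\tfrac{L_h}2\big(\|z^{k+1}-\wz^k\|^2+\alpha_k^2\|v^k\|^2\big).
\end{align*}
We also have $2\ip{z^{k+1}-\wz^k}{v^{k+1}}=\|z^{k+1}-\wz^k\|^2+\|v^{k+1}\|^2-\alpha_k^2\|v^k\|^2$. Since $\tau\ge L_h$ and $\alpha_k\le1$, it follows that
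\[
\Lambda(z^{k+1},\zeta^{k+1})-\Lambda(z^k,\zeta^{k+1})\le-\tfrac{\tau+\mu}2\|v^{k+1}\|^2+\tfrac{\tau+L_h}2\|v^k\|^2 .
\]
Adding the two estimates for $\Lambda$ yields
\[
E(\omega^{k+1})\le E(\omega^k)-\gamma\|v^{k+1}\|^2-\gamma\|v^k\|^2-\tfrac\beta2\|d^{k+1}\|^2,
\]
which proves the first assertion. For the second, $\partial_LE(\omega^{k+1})$ contains
\[
\big(\nabla h(z^{k+1})-\nabla h(\wz^k)-\tau(z^{k+1}-\wz^k)+2\delta v^{k+1},\ \ \wz^k-z^{k+1}-\beta d^{k+1},\ \ -2\delta v^{k+1}\big),
\]
and $\|z^{k+1}-\wz^k\|\le\|v^{k+1}\|+\|v^k\|$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let Assumptions \ref{ass:1}--\ref{ass:3} and \eqref{eq:exact} hold. Suppose that the sequence $\{x^k\}$ of Algorithm \ref{alg:1} is bounded, as it is when $\Phi$ is level-bounded. Then $\sum_k\|z^{k+1}-z^k\|<\infty$, and $\{x^k\}$ converges to a Clarke stationary point of $\Phi$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:descent} and \eqref{eq:Lambda} give
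\[
\Phi(x^k)+\tfrac1{2\rho}\|\zeta^k-\rho z^k\|^2\le E(\omega^0).
\]
This proves the claim about level-boundedness. Since $\|\xi^k\|\le L$, it also shows that $\{\omega^k\}$ is bounded whenever $\{x^k\}$ is.

Take a subsequence converging to $\omega^\star=(z^\star,\zeta^\star,z')$. The subgradients $e^k\in\partial F(z^k)$ are bounded, and $F(z^k)\le F(z^\star)+\ip{e^k}{z^k-z^\star}$. Together with lower semicontinuity, this gives $E(\omega^k)\to E(\omega^\star)$ along the subsequence. The function $E$ is definable, so Theorem \ref{thm:ABS} yields finite length and $0\in\partial_LE(\omega^\star)$.

The last inclusion says that $z'=z^\star$, $\zeta^\star=\rho z^\star$ and $\rho z^\star-\nabla h(z^\star)\in\partial F(z^\star)$. Thus $(x^\star,\xi^\star,-\nabla h(x^\star))$ is a critical triple, and Theorem \ref{thm:lift}(iii) completes the proof.
\end{proof}

\section{Lower bounds}\label{Sec:Low}

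We now show that Theorem \ref{thm:general} cannot be improved, either in the number of auxiliary variables or in the notion of stationarity. The main step is that faithfulness forces a continuous choice of almost optimal auxiliary variables. We use the notation of Lemma \ref{lem:env}, by which the set
\[
\mathcal C:=\{(x,s):x\in\BB,\ \Theta_1(x,s)\le\varphi(x)+1\}
\]
is compact.

\begin{lemma}\label{lem:select}
Let $\varphi$ be Lipschitz and positively homogeneous, and let $(F,G)$ be a faithful lift with $m$ auxiliary variables. For each $\varepsilon\in(0,1)$, there is a continuous map $\sigma:\BB\to\RR^m$ such that
\[
\Theta_1(x,\sigma(x))\le\varphi(x)+\varepsilon\quad\text{for all }x\in\BB .
\]
\end{lemma}

\begin{proof}
Euler's identity passes to limits and convex combinations of gradients. Hence $\ip{q}{x}=\varphi(x)$ for $q\in\pC\varphi(tx)$ and $t>0$. By faithfulness and Lemma \ref{lem:env}(iii),
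\begin{equation}\label{eq:euler}
t>0,\quad V(tx,s)=0,\quad q\in P(tx,s)\quad\Longrightarrow\quad\ip{q}{x}=\varphi(x).
\end{equation}
The set
\[
\mathcal K:=\{(t,x,s,q):t\in[0,1],\ x\in\BB,\ (tx,s)\in\mathcal C,\ q\in P(tx,s)\}
\]
is compact. Choose $R\ge1$ with $\ip{q}{x}-\varphi(x)\le R$ on $\mathcal K$, and put $t_0=\varepsilon/(2R)$. By \eqref{eq:euler}, $V(tx,s)$ does not vanish on the compact subset of $\mathcal K$ where $t\ge t_0$ and $\ip{q}{x}-\varphi(x)\ge\varepsilon/2$. So there is $\kappa>0$ such that
\begin{equation}\label{eq:fast}
\ip{q}{x}-\varphi(x)-\kappa\|V(tx,s)\|^2\le\varepsilon/2\quad\text{on }\mathcal K\cap\{t\ge t_0\}.
\end{equation}

Fix $s_0$ with $\Theta_1(0,s_0)=\varphi(0)=0$. For $x\in\BB$, solve
\[
\dot s(t)=-\kappa V(tx,s(t)),\qquad s(0)=s_0,\qquad t\in[0,1],
\]
and put $\sigma(x):=s(1)$. Since $V$ is continuous and uniformly Lipschitz in $s$, the solution exists, is unique, and depends continuously on $x$.

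The function $e(t):=\Theta_1(tx,s(t))-t\varphi(x)$ is Lipschitz, and $e(0)=0$. Along a Lipschitz curve, the derivative of a finite convex function equals, almost everywhere, the inner product of the velocity with any subgradient. Applying this to $F_1$ and $G_1$, we get for almost every $t$
\[
e'(t)=\ip{q}{x}-\varphi(x)-\kappa\|V(tx,s(t))\|^2\quad\text{for all }q\in P(tx,s(t)).
\]
As long as $e\le1$, the point $(tx,s(t))$ stays in $\mathcal C$. During that time, $e'\le R$ before $t_0$, and $e'\le\varepsilon/2$ after $t_0$ by \eqref{eq:fast}. Thus $e\le Rt_0+\varepsilon/2=\varepsilon<1$. So $e$ never reaches $1$, and $e(1)\le\varepsilon$.
\end{proof}

\subsection{The number of auxiliary variables}

Consider the triangle
\[
\Delta:=\conv\{\ell_1,\ell_2,\ell_3\},\qquad \ell_1=(1,-1),\quad\ell_2=(-1,-1),\quad\ell_3=(0,1).
\]
We identify each $\ell_i$ with a linear function on $\RR^2$. The next lemma says that a convex kink as large as an edge of $\Delta$ leaves no room for any concavity.

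\begin{lemma}\label{lem:rigid}
Let $\bar f,\bar g:\RR^2\to\RR$ be convex, with $\partial\bar f(z)-\partial\bar g(z')\subset\Delta$ for all $z,z'$. Put $\psi=\bar f-\bar g$, and let $i\ne j$. Suppose that $\psi\ge\max\{\ell_i,\ell_j\}$ near a point $v$ where $\psi(v)=\ell_i(v)=\ell_j(v)$. Then $\psi\ge\max\{\ell_i,\ell_j\}$ on $\RR^2$.
\end{lemma}

\begin{proof}
Fix $b\in\partial\bar g(v)$. For $z$ near $v$, we have $\bar f(z)\ge\bar g(v)+\ip{b}{z-v}+\ell_i(z)$, with equality at $v$. Hence $b+\ell_i\in\partial\bar f(v)$, and likewise $b+\ell_j\in\partial\bar f(v)$.

Let $b'$ be any subgradient of $\bar g$ at any point. Write $b-b'=\sum_k\lambda_k\ell_k$ with $\sum_k\lambda_k=0$. Both $\ell_i+b-b'$ and $\ell_j+b-b'$ lie in $\Delta$. The barycentric coordinates of the first show that $\lambda_k\ge0$ for $k\ne i$, and those of the second show that $\lambda_i\ge0$. So $b'=b$, and $\bar g$ is affine. Therefore $\psi$ is convex, with subgradients $\ell_i$ and $\ell_j$ at $v$.
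\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge2$, and write $x=(x',x_n)\in\RR^{n-1}\times\RR$. Every faithful lift of the piecewise linear function
\begin{equation}\label{eq:hard}
\varphi(x)=\min\big\{0,\ \|x'\|_1-x_n,\ \max\{x_n,\,-\|x'\|_1-x_n\}\big\}
\end{equation}
has at least $n$ auxiliary variables.
\end{theorem}

Being continuous and piecewise linear, \eqref{eq:hard} is a difference of Lipschitz convex functions. So Theorem \ref{thm:lift} attains this bound.

\begin{proof}
Suppose that $(F,G)$ is a faithful lift with $m\le n-1$. We derive a contradiction in four steps.

\emph{Step 1: planar sections.}
For $e\in\RR^{n-1}$ with $\|e\|_1=1$, define $J_e(a,b):=(ae,b)$. Then $\varphi\circ J_e$ equals
\[
\bar\varphi(a,b):=\min\big\{0,\ |a|-b,\ \max\{b,-|a|-b\}\big\}.
\]
Near $(0,1)$ we have $\bar\varphi=\max\{\ell_1,\ell_2\}$, and near $(2,-1)$ we have $\bar\varphi=\max\{\ell_2,\ell_3\}$. At each of these points, the two linear functions involved both equal $-1$.

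Almost everywhere, $\nabla\varphi$ is $0$, $(0,1)$, or $(q,-1)$ with $\|q\|_\infty\le1$. The map $J_e^\top$ sends all these vectors into $\Delta$. Therefore
\begin{equation}\label{eq:section}
J_e^\top\,\pC\varphi(0)\subset\Delta .
\end{equation}

\emph{Step 2: two points with the same auxiliary variable.}
Let $t\mapsto(a(t),b(t))$ be the piecewise affine path on $[-1,1]$ with nodes
\[
\begin{array}{c|ccccc}
t&-1&-\frac12&0&\frac12&1\\[2pt]\hline
(a,b)&(0,-1)&(2,-1)&(2,-1)&(0,1)&(0,1)
\end{array}
\]
For $u=(u',u_n)$ on the unit sphere $S^{n-1}$, put
\[
\nu(u):=\big(a(u_n)\,u'/\|u'\|_1,\ b(u_n)\big),
\]
where the first component is $0$ if $u'=0$. This map is continuous because $a(\pm1)=0$, and $\|\nu(u)\|\le3$.

For $j\ge3$, let $\sigma_j$ be given by Lemma \ref{lem:select} with $\varepsilon=j^{-2}$. Since $m\le n-1$, the Borsuk--Ulam theorem applies to $u\mapsto\sigma_j(\nu(u)/j)$. It provides $u_j\in S^{n-1}$ and a common value $s_j$ at $\pm u_j$, so that
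\begin{equation}\label{eq:BU}
j\,\Theta_1\big(\nu(\pm u_j)/j,\ s_j\big)\le\varphi(\nu(\pm u_j))+1/j .
\end{equation}
As $\mathcal C$ is compact, we may assume that $u_j\to u$ and $s_j\to s$. Then $\Theta_1(0,s)=0=\varphi(0)$. By \eqref{eq:touch} and faithfulness,
\begin{equation}\label{eq:AB}
A(0,s)-B(0,s)\subset\pC\varphi(0).
\end{equation}

\emph{Step 3: rescaling.}
Define the convex functions
\[
f_j(x):=j\big(F_1(x/j,s_j)-G_1(0,s_j)\big),\qquad g_j(x):=j\big(G_1(x/j,s_j)-G_1(0,s_j)\big).
\]
They are Lipschitz on bounded sets, uniformly in $j$. Moreover, $g_j(0)=0$ and $f_j-g_j\ge\varphi$, and \eqref{eq:BU} bounds $f_j-g_j$ from above at $\nu(\pm u_j)$. By the Arzel\`a--Ascoli theorem, along a subsequence they converge locally uniformly to convex functions $f_\infty$ and $g_\infty$. These satisfy
\begin{equation}\label{eq:contact}
f_\infty-g_\infty\ge\varphi,\quad\text{with equality at }\nu(u)\text{ and at }\nu(-u).
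\end{equation}
For any $x$ and $d$, convexity gives $f_j(x+d)-f_j(x)\le\ip{q_j}{d}$ for $q_j\in A((x+d)/j,s_j)$. Lemma \ref{lem:env}(i) then yields
\[
f_\infty(x+d)-f_\infty(x)\le\max_{q\in A(0,s)}\ip{q}{d}.
\]
So all subgradients of $f_\infty$ lie in $A(0,s)$. In the same way, all subgradients of $g_\infty$ lie in $B(0,s)$.

\emph{Step 4: the two contacts are incompatible.}
Replacing $u$ by $-u$ if necessary, we assume that $u_n\le0$. Let $e=u'/\|u'\|_1$, or any vector with $\|e\|_1=1$ if $u'=0$. Put $\bar f=f_\infty\circ J_e$, $\bar g=g_\infty\circ J_e$ and $\psi=\bar f-\bar g$, so that $\psi\ge\bar\varphi$. By Step 3, \eqref{eq:AB} and \eqref{eq:section}, we have $\partial\bar f(z)-\partial\bar g(z')\subset\Delta$ for all $z,z'$.

Suppose first that $u_n\le-\frac12$. Then $\nu(-u)=J_e(0,1)$ and $\nu(u)=J_e(a,-1)$ for some $a\in[0,2]$. By \eqref{eq:contact} and Step 1, Lemma \ref{lem:rigid} applies at $(0,1)$. It gives
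\[
\psi(a,-1)\ge\ell_1(a,-1)=a+1>0 .
\]
But \eqref{eq:contact} says that $\psi(a,-1)=\bar\varphi(a,-1)\le0$.

Suppose next that $-\frac12<u_n\le0$. Then $\nu(u)=J_e(2,-1)$, and $\nu(-u)=J_e(z)$ with $z=(-2\lambda,1-2\lambda)$ for some $\lambda\in[0,1]$. Now Lemma \ref{lem:rigid} applies at $(2,-1)$ and gives
\[
\psi(z)\ge\max\{\ell_2(z),\ell_3(z)\}=\max\{4\lambda-1,\,1-2\lambda\}\ge\tfrac13 .
\]
This again contradicts $\psi(z)=\bar\varphi(z)\le0$.
\end{proof}

\subsection{The notion of stationarity}

\begin{theorem}\label{thm:notion}
The following statements hold for any number of auxiliary variables.
\begin{itemize}
\item[\rm(i)] Every lift of a locally Lipschitz function $\varphi$ satisfies $\pC\varphi(x)\subset\conv D(x)$ for all $x$.
\item[\rm(ii)] Every faithful lift of $\varphi(x)=-\|x\|$ satisfies $D(0)=\pC\varphi(0)=\BB$. Consequently, no lift of this function satisfies $D(x)\subset\partial_L\varphi(x)$ for all $x$.
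\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\varphi$ be differentiable at $x$, let $\Theta_1(x,s)=\varphi(x)$, and let $b\in B(x,s)$. We have $F_1(\cdot,s)\ge G_1(\cdot,s)+\varphi$, with equality at $x$. Since $F_1$ is convex, this gives $b+\nabla\varphi(x)\in A(x,s)$, and so $\nabla\varphi(x)\in P(x,s)$.

By Lemma \ref{lem:env}(i) and (ii), the two conditions $\Theta_1(x,s)=\varphi(x)$ and $p\in P(x,s)$ persist, for a suitable $s$, when $(x,p)$ passes to a limit. By \eqref{eq:touch}, $D(x)$ therefore contains all limits of gradients at $x$.

(ii) Let $p\in\BB$, and let $\Pi$ be the projection onto $\BB$. For $j\ge2$, take $\sigma_j$ from Lemma \ref{lem:select} with $\varepsilon=1/j$. The map
\[
v\mapsto P\big(\Pi v,\sigma_j(\Pi v)\big)-p
\]
has a closed graph, a bounded range and nonempty convex values. By Kakutani's theorem, it has a fixed point $v_j$. Since $\mathcal C$ is compact, we may assume that $v_j\to v$ and $\sigma_j(\Pi v_j)\to s$. Then $\Theta_1(\Pi v,s)=\varphi(\Pi v)$, so $v+p\in D(\Pi v)$ by \eqref{eq:touch}.

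If $v\ne0$, faithfulness gives $v+p=-v/\|v\|$, and then $\|p\|=1+\|v\|>1$. Hence $v=0$ and $p\in D(0)$. Finally, a lift with $D\subset\partial_L\varphi$ would be faithful, whereas $\partial_L\varphi(0)$ is only the unit sphere.
\end{proof}

Directional stationarity of a real-valued DC function implies limiting stationarity. So part (ii) also rules out lifts whose critical points are always directionally stationary.

\section{Applications}\label{Sec:App}

For the two models below, a constant map $\Gamma$ satisfies \eqref{eq:exact}. Then $M$ is a familiar support function, and all ingredients of \eqref{eq:Theta} are explicit.

\subsection{Low-rank matrix completion}

Let $r=\min\{n_1,n_2\}\ge2$ and $\lambda>0$. The matrix model used in \cite{PZHL24} is
\begin{equation}\label{eq:MC}
\min_{X\in\RR^{n_1\times n_2}}\ \lambda\|X\|_*-\lambda\|X\|_F+\tfrac12\|\mathcal P_\Omega(X-X^\natural)\|_F^2,
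\end{equation}
where $\mathcal P_\Omega$ keeps the observed entries. Here $f=\lambda\|\cdot\|_*$ and $g=\lambda\|\cdot\|_F$. With $\|\cdot\|_2$ denoting the spectral norm, let
\[
K:=\{Y:\|Y\|_2\le\lambda,\ \|Y\|_*\le(r-1)\lambda\}.
\]
This set is the convex hull of the partial isometries of rank $r-1$, scaled by $\lambda$. Its support function is $\lambda$ times the sum of the $r-1$ largest singular values.

At a matrix $X=U\diag(\sigma)V^\top$ of rank $r$, we have
\[
\nabla\varphi(X)=\lambda U\diag\big(1-\sigma_i/\|\sigma\|\big)V^\top .
\]
This gradient lies in $K$, because $\|\sigma\|_1\ge\|\sigma\|$. So $\pC\varphi(X)\subset K$ for all $X$. Letting $\sigma\to0$ with $\sigma/\|\sigma\|\to(1,0,\ldots,0)$ shows that $\pC\varphi(0)=K$. For $X\ne0$, the function $g$ is smooth and $\partial f(X)-\partial g(X)=\pC\varphi(X)$. Thus $\Gamma\equiv K$ satisfies Assumption \ref{ass:2} and \eqref{eq:exact}.

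The exact surrogate is therefore, for $\|\Xi\|_F\le\lambda$,
\[
\Theta(X,\Xi)=\min_W\Big\{\lambda\|X-W\|_*-\ip{\Xi}{X-T(W)}+\lambda\sum_{i=1}^{r-1}\sigma_i(W)+(1+2\lambda)\|W\|_F^2\Big\}.
\]
All data are semialgebraic, so every bounded run of Algorithm \ref{alg:1} converges to a Clarke stationary point of \eqref{eq:MC}.

The correction does remove critical points. Suppose that the largest singular value of $\mathcal P_\Omega(X^\natural)$ lies in $(\lambda,2\lambda]$ and that the others are at most $\lambda$. Then $X=0$ satisfies \eqref{eq:crit}, but it is not Clarke stationary, and no critical point of the lifted program lies above it.

\subsection{Eigenvalue optimization}

Let $\lambda_k(X)$ be the $k$-th largest eigenvalue of a symmetric matrix $X$, where $k\ge2$. Let $S_k(X)$ be the sum of its $k$ largest eigenvalues. Then $\lambda_k=S_k-S_{k-1}$ is a decomposition with Lipschitz convex components. Let $\Pi_>$ and $\Pi_=$ be the spectral projectors for the eigenvalues larger than and equal to $\lambda_k(X)$. By \cite{OW93} and \cite{HL99}, respectively,
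\begin{align*}
\partial S_i(X)&=\Pi_>+\{Y:0\preceq Y\preceq\Pi_=,\ \tr Y=i-\tr\Pi_>\},\qquad i\in\{k-1,k\},\\
\pC\lambda_k(X)&=\{Y\succeq0:\tr Y=1,\ Y=\Pi_=Y\Pi_=\}.
\end{align*}
When $\lambda_{k-1}=\lambda_k=\lambda_{k+1}$, the set $\partial S_k-\partial S_{k-1}$ contains indefinite matrices, so the decomposition is not faithful. However, every element $Y$ of this set always satisfies $Y=\Pi_=Y\Pi_=$. Hence the constant map $\Gamma\equiv\{Y\succeq0:\tr Y=1\}$ satisfies Assumption \ref{ass:2} and \eqref{eq:exact}. Theorem \ref{thm:lift} gives an exact lift of $\lambda_k$ with $M(X,W)=\lambda_1(W)$.

\section{Conclusion}\label{Sec:Con}

For real-valued DC functions, the gap between critical and Clarke stationary points can always be closed by a reformulation that does not depend on the smooth term. For Lipschitz components, a correction of the Fenchel--Young surrogate suffices. Among the lifts of Definition \ref{def:lift}, the worst case in dimension $n\ge2$ needs exactly $n$ auxiliary variables, and limiting stationarity cannot be guaranteed with any number of them. Our general construction is not efficient, and we have not tested the explicit instances numerically. It would be useful to identify further classes of DC functions for which a tractable map $\Gamma$ satisfies \eqref{eq:exact}.

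\end{document}
% Typographical correction: in the equation labelled eq:alg1, read \alpha_k for \alp_k.
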